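\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}

\title{Anti-incursion algorithms with few random bits on connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cop walks on a connected $n$-vertex graph in pursuit of a gambler, whose position is drawn anew on every turn from a fixed distribution that the cop does not know. How many coin flips does the cop need over the whole game?

Geneson obtained an expected capture time of about $1.953n$ using linearly many random bits. We give an algorithm that uses $b$ bits and takes expected time at most $(\beta+10\cdot 2^{-b})n+O(1)$, where $\beta=1.93341\ldots$ is an explicit rational function of $e$. The constant $\beta$ is optimal on the star whenever $b-\log_2\ln n\to-\infty$. This range is sharp: if $b-\log_2\ln n\to+\infty$, then on every connected graph the cop comes within $o(n)$ of the best time possible with unlimited randomness, which is always less than $1.918n$.
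\end{abstract}

\section{Introduction}

The game of cop and gambler was introduced by Komarov and Winkler \cite{KW} to model a program that moves through linked ports in order to intercept enemy packets. It is played on a connected graph $G$ with $n\geq 3$ vertices. The cop announces a starting vertex, and the gambler fixes a probability distribution $p$ on the vertices. On each turn $t=1,2,\ldots$ the cop stays put or moves to a neighbor, while the gambler appears at an independent sample from $p$. The game ends when they meet.

If the cop is told $p$, then the value of the game is $n$ \cite{KW}. We consider the unknown gambler, who keeps $p$ secret. Komarov and Winkler caught this gambler in expected time about $1.97n$ by repeating a depth first search, in a random direction, with two turns at each leaf. Geneson \cite{G} lowered the bound to about $1.953n$ by waiting only at the leaves in a random set of $\lceil 0.72912n\rceil$ vertices. On the cycle the value is about $1.082n$ \cite{KT,KW}. Other variants of the game are studied in \cite{GQST}.

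The two algorithms use very different amounts of randomness. The first works with a single coin flip, while the second draws a linear number of random bits to select its set. We ask what the extra bits can buy.

The cop learns nothing before the capture, so a \emph{strategy} is a distribution on infinite walks from her starting vertex. The gambler knows the strategy but not the walk. A \emph{$b$-bit strategy} flips at most $b$ fair coins in the whole game, so it is a uniform choice from a list of $2^b$ walks. Let $c(G)$ be the infimum over all strategies of the worst expected capture time, and let $c_b(G)$ be the infimum over $b$-bit strategies. All error terms below are uniform over connected graphs. Put
\begin{equation}\label{closed}
\beta=\frac{2e^6+7e^5-10e^4-8e^3+6e^2+e+1}{2e(e-1)^3(e+2)^2}=1.93341\ldots.
\end{equation}

\begin{thm}\label{main1}
For every $b\geq1$ and every connected $n$-vertex graph $G$,
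\[
c_b(G)\leq(\beta+10\cdot2^{-b})n+O(1).
\]
If $b-\log_2\ln n\to-\infty$, then the star has $c_b(K_{1,n-1})\geq(\beta-o(1))n$.
\end{thm}

Nine coin flips thus suffice to improve the constant in \cite{G}. After a large constant number of flips, however, the cop gains almost nothing more until she has about $\log_2\ln n$ of them. This happens on every graph. To state it, consider a \emph{hider}, who picks one vertex and stays there, and who is overlooked with probability $1/e$, independently, on each turn that the cop spends at that vertex. Define $h(G)$ like $c(G)$, with the hider in place of the gambler.

\begin{thm}\label{main2}
Let $G$ be a connected $n$-vertex graph, and let $b=b(n)$.
\begin{enumerate}
\item[(a)] If $b\to\infty$ and $b-\log_2\ln n\to-\infty$, then $c_b(G)=h(G)+o(n)$.
\item[(b)] If $b-\log_2\ln n\to+\infty$, then $c_b(G)=c(G)+o(n)$.
\end{enumerate}
\end{thm}

The two levels can differ. On the complete graph the leading constant drops from $1.08197\ldots$ to $1$. For the worst connected graph it drops from exactly $\beta$ to less than $1.918$ (Lemma \ref{gap}).

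Search for a hider who may be overlooked is a classical subject, both without travel times \cite{CLG,L} and with them \cite{Gi,LW}. Algorithms with a bounded number of random bits were studied in \cite{RWS}, and recently for search on a line \cite{line}. Our algorithm builds on the two-direction search of \cite{KW} and the selective waiting of \cite{G}. Gamblers who spread over a small cluster of vertices appear in earlier bounds for the cycle \cite{KT,GQST}. The proof of Theorem \ref{main2}(b) combines the sampling argument of Alth\"ofer \cite{A} and Lipton and Young \cite{LY} with Maurey's empirical method \cite{P}. We know of no earlier work on the number of random bits needed against the gambler.

Sections \ref{alg} and \ref{ana} describe and analyze the algorithm. Section \ref{star} gives a matching bound for the hider on the star. Section \ref{thr} proves Theorem \ref{main2} and completes the proof of Theorem \ref{main1}.

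\section{Few-Bit Pursuit Algorithm}\label{alg}

The cop repeats a depth first search, and the time that she spends at a leaf depends only on how far the search has progressed. We first define this schedule. Let
\[
q=\frac1e,\qquad z=-\frac{e}{e+1},\qquad \mu=e+q-2,\qquad \eta=\frac{2-\mu}{\mu(2\mu+9)}=0.075306\ldots,
\]
and for $j\geq1$ let
\[
\delta_j=\frac{1-\eta}{2}+(e+1)\eta z^j,\qquad s_j=\sum_{i<j}\delta_i,\qquad I_j=[s_j,s_j+1).
\]
Thus $s_1=0$, $s_2=0.2576\ldots$ and $s_3=0.8696\ldots$. Every $\delta_j$ lies in $(0.25,0.62)$, and $\delta_j+\delta_{j+1}=1-\eta(1-z^j)$ lies in $(0.86,1)$. Hence $s_{j+2}<s_j+1<s_{j+3}$. So $I_j$ meets $I_{j+1}$ and $I_{j+2}$ in intervals of lengths
\[
u_j=1-\delta_j\qquad\text{and}\qquad y_j=\eta(1-z^j),
\]
and it meets no later interval. For $s\geq0$, let $k(s)\in\{1,2,3\}$ be the number of intervals $I_j$ that contain $s$.

Take a spanning tree $T$ of $G$, and let $\ell$ be its number of leaves. Root $T$ at a non-leaf $r$ such that each component of $T-r$ has at most $\ell/2$ of the leaves. Such a vertex exists by the usual centroid argument. The cop starts at $r$.

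A closed depth first search of $T$ is a cyclic sequence of $2(n-1)$ \emph{occurrences} of vertices, in which each leaf occurs once and each other vertex at least twice. Between consecutive leaves it climbs toward $r$ and then descends. Cut it just after the top of each climb. This gives $\ell$ \emph{segments}, each containing one leaf, and every vertex of a segment lies on the path from $r$ to that leaf. Place the segments in order at $\ell$ equally spaced points of the circle $\mathbb{R}/\mathbb{Z}$.

Let $M=2^{b-1}$. The cop uses her $b$ bits to choose $\theta\in\{0,1/M,\ldots,(M-1)/M\}$ and a sign. At \emph{clock} $s\geq0$, a pointer is at the point $\theta\pm s$. The cop first walks along $T$ to the beginning of the first segment that the pointer meets. After that, whenever the pointer meets a segment at clock $s$, she traverses it in the pointer's direction. She spends $k(s)$ turns at its leaf and one turn at each other occurrence.

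\section{Analysis}\label{ana}

For a walk $W=(v_0,v_1,\ldots)$, we say that the cop \emph{looks} at $v_t$ on turn $t\geq1$. Let $N_v(t)$ be the number of looks at $v$ in the first $t$ turns. The gambler survives these turns with probability $g_t(W,p)=\prod_v(1-p_v)^{N_v(t)}$. The expected capture times for the gambler and for a hider at $v$ are
\[
C(W,p)=\sum_{t\geq0}g_t(W,p)\qquad\text{and}\qquad H(W,v)=\sum_{t\geq0}q^{N_v(t)}.
\]

\begin{lem}\label{jensen}
For all $W$ and $p$, we have $C(W,p)\leq\sum_vp_vH(W,v)$.
\end{lem}

\begin{proof}
By convexity, $g_t\leq\exp(-\sum_vp_vN_v(t))\leq\sum_vp_vq^{N_v(t)}$.
\end{proof}

It is therefore enough to analyze the algorithm against the hider. Let $w_j=(1-q)q^{j-1}$, the probability that the hider is found on the $j$th look at his vertex. Define
\[
w(s)=\sum_{j:\,s\in I_j}w_j,\qquad S(s)=\int_s^\infty w,\qquad \tau(s)=\int_0^s(1+k).
\]

\begin{lem}\label{const}
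Let $\alpha=\int_0^\infty S$ and $\kappa=\int_0^\infty(k-1)S$. Then $\alpha=\frac12+\sum_jq^j\delta_j$, $\kappa>\frac12$, and
\[
2\alpha+\kappa=\int_0^\infty(1+k)S=\int_0^\infty\tau w=\beta.
\]
\end{lem}

\begin{proof}
We have $\alpha=\sum_jw_j(s_j+\frac12)=\frac12+\sum_jq^j\delta_j$. The two integrals in the display agree by integration by parts. The integral $\int_{I_j}|I_i\cap[0,s]|\,ds$ equals $1-\frac12|I_i\cap I_j|^2$ for $i\leq j$, and $\frac12|I_i\cap I_j|^2$ for $i>j$. Hence
\begin{align}
\int_0^\infty\tau w&=\sum_jw_j(s_j+j)+\frac12\sum_{i<j}(w_i-w_j)|I_i\cap I_j|^2\label{quad}\\
&=\frac1{1-q}+\sum_jq^j\delta_j+\frac{(1-q)^2}{2}\sum_jq^{j-1}\bigl(u_j^2+(1+q)y_j^2\bigr).\notag
\end{align}
These are sums of geometric series, and evaluating them gives \eqref{closed}. Numerically the three terms are $1.58198$, $0.20973$ and $0.14171$, so $\alpha=0.7097\ldots$ and $\kappa=0.5139\ldots$.
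\end{proof}

\begin{lem}\label{upper}
The algorithm of Section \ref{alg} satisfies $\E H(W,v)\leq\beta n+5n/M+O(1)$ for every vertex $v$.
\end{lem}

\begin{proof}
Give each turn the weight $q^N$, where $N$ is the number of earlier looks at $v$. Then $H(W,v)$ is the total weight of all turns.

Suppose first that $v$ is a leaf, and let $o$ be its occurrence. If the cop passes $o$ at clock $s$, then she has also passed it at the nonnegative clocks $s-1,s-2,\ldots$. So she has now looked at $v$ at least $L(s)=|\{j:s_j\leq s\}|$ times. In this case put $R(s)=q^{L(s)}$ for $s\geq0$.

If $v$ is not a leaf, choose two of its occurrences. Since $q^{N'+N''}\leq\frac12(q^{2N'}+q^{2N''})$, it suffices to bound the total weight when the looks at one occurrence $o$ count twice and all other looks are ignored. In this case put $R(s)=q^{2\lfloor s\rfloor+2}$ for $s\geq0$.

In both cases put $R(s)=1$ for $s<0$. Then $R$ is nonincreasing. Using $s_{j+3}>s_j+1$, the sum $\sum_{j\geq2}R(s_j-1)$ is at most $2+q/(1-q)$ in the first case and $2+3q^2/(1-q^2)$ in the second. Thus
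\begin{equation}\label{jumps}
\sum_{j\geq2}R(s_j-1)\leq3.
\end{equation}

Fix the direction. The \emph{offset} $x\in[0,1]$ of an occurrence $o'$ is the clock time between a passage of $o'$ and the preceding passage of $o$. Within the segment of $o$, the offset is $0$ for occurrences after $o$, and $1$ for the others, including $o$. A turn spent at $o'$ at clock $s$ has weight at most $R(s-x)$. For $o'\neq o$, reversing the direction replaces $x$ by $1-x$.

As $\theta$ ranges over its $M$ values, the clocks at which $o'$ is passed cover a grid of mesh $1/M$ in $[0,\infty)$ exactly once. If $\psi\geq0$ is nonincreasing on an interval $[a,a')$, then $1/M$ times its sum over the grid points in that interval is at most $\int_a^{a'}\psi+\psi(a)/M$. We use this to bound three kinds of turns.

\emph{The first turn of each passage.} An occurrence with offset $x$ contributes expected weight at most $x+\int_0^\infty R+1/M$. Averaging over the two directions and summing over occurrences gives at most
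\[
2n\Bigl(\frac12+\int_0^\infty R\Bigr)+\frac{2n}{M}+O(1).
\]

\emph{The additional turns at leaves.} The function $k-1$ is the sum of the indicators of $[s_j,s_{j-1}+1)$ over $j\geq2$. By \eqref{jumps}, a leaf with offset $x$ contributes at most $\int_0^\infty(k(s)-1)R(s-x)\,ds+3/M$. The leaves have offsets $1/\ell,\ldots,(\ell-1)/\ell$ and one of $0,1$. By monotonicity, the sum of $R(s-x)$ over the leaves is at most $\ell\bar R(s)+R(s-1)$, where $\bar R(s)=\int_0^1R(s-x)\,dx$. So these turns contribute at most
\[
\ell\int_0^\infty(k-1)\bar R+\frac{3\ell}{M}+O(1).
\]

\emph{The initial walk.} Its length is at most the depth of the leaf in the first segment. The leaves below a non-leaf $v'\neq r$ are consecutive on the circle, and there are at most $\ell/2$ of them. So the first leaf lies below $v'$ with probability at most $\frac12+\frac1M$. The expected length is therefore at most $1+(n-\ell)(\frac12+\frac1M)$.

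The terms involving $1/M$ add up to at most $5n/M$. If $v$ is a leaf, then $\frac12+\int_0^\infty R=\alpha$ and $\bar R(s)=\sum_jw_j|I_j\cap[s,\infty)|=S(s)$. By Lemma \ref{const}, the main terms add up to
\[
2\alpha n+\kappa\ell+\tfrac12(n-\ell)\leq\beta n.
\]
If $v$ is not a leaf, then $\frac12+\int_0^\infty R=\frac12+\frac{q^2}{1-q^2}<0.657$, and $\bar R$ is the piecewise linear function with $\bar R(i)=q^{2i}$ at the integers $i\geq0$. Since $k-1$ is $0$ on $[0,\frac14]$, at most $1$ on $[\frac14,\frac45]$, and at most $2$ everywhere,
\[
\int_0^\infty(k-1)\bar R\leq\int_{1/4}^\infty\bar R+\int_{4/5}^\infty\bar R=0.566\ldots.
\]
The main terms then add up to less than $1.314n+0.57n<\beta n$.
\end{proof}

Lemmas \ref{jensen} and \ref{upper} prove the upper bound in Theorem \ref{main1}. Letting $b\to\infty$ also gives $h(G)\leq\beta n+O(1)$.

\section{Lower Bound for the Star}\label{star}

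We show that no walk on the star does asymptotically better than our schedule. The idea is to charge the cop a price for every turn. The price is the function $P$ on $[0,\infty)$ defined by $P(\tau(s))=S(s)$. It is decreasing, and $\int_0^\infty P=\beta$. Put
\[
f_j(s)=w_j\tau(s)+S(s)\qquad\text{and}\qquad\lambda_j=f_j(s_j+1).
\]
Since $\tau(s_j+1)\leq4j$ and $S(s_j+1)\leq q^j$, we have $\lambda_j=O(jq^j)$.

\begin{lem}\label{price}
We have $\sum_j\lambda_j=2\beta$. For every finite set $J$ of positive integers and every $x\geq0$,
\[
\sum_{j\in J}\lambda_j\leq x\sum_{j\in J}w_j+(|J|+1)P(x).
\]
\end{lem}

\begin{proof}
First we check that $P$ is convex, which means that $w/(1+k)$ is nonincreasing in $s$. This ratio changes only when an interval begins or ends. When $I_j$ begins, with $j\geq2$, each weight already present is at least $ew_j$. So $w\geq ekw_j\geq(1+k)w_j$ just before that point, and adding $w_j$ to the numerator and $1$ to the denominator does not increase the ratio. When $I_j$ ends, $w_j$ is the largest weight present. It exceeds the ratio, so removing it does not increase the ratio either. It follows that each $f_j$ is a convex function of $\tau$.

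Next we check that $f_j(s_j)=\lambda_j$ for $j\geq2$. With $y_0=0$, which agrees with the formula for $y_j$, we have
\begin{align*}
\frac{\lambda_j-f_j(s_j)}{w_j}&=\frac1{w_j}\int_{I_j}\bigl(w_j(1+k)-w\bigr)\\
&=1+(1-q)u_j+(1-q^2)y_j-(e-1)u_{j-1}-(e^2-1)y_{j-2}.
\end{align*}
Substituting the formulas for $u_j$ and $y_j$ turns this into
\[
\Bigl(1-\frac{\mu(1+\eta)}2-\mu(\mu+4)\eta\Bigr)+\eta(e^2-1)z^{j-2}\bigl(1+z-(q+q^2)z^2\bigr).
\]
The first term vanishes by the choice of $\eta$, and the second by the choice of $z$.

By convexity, $f_j\leq\lambda_j$ on $I_j$ and $f_j\geq\lambda_j$ outside $I_j$. This also holds for $j=1$, because $f_1$ is increasing and $I_1=[0,1)$. Therefore
\[
\Phi(s):=S(s)-\sum_j\max\{\lambda_j-f_j(s),0\}=S(s)+\sum_{j:\,s\in I_j}(f_j(s)-\lambda_j).
\]
The first expression shows that $\Phi$ is continuous. The second shows that $\Phi\to0$ at infinity, and that $\Phi'=-w+w(1+k)-kw=0$ away from the endpoints of the intervals. Thus $\Phi=0$.

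The first expression now gives $\sum_{j\in J}(\lambda_j-f_j(s))\leq S(s)$, which is the required inequality at $x=\tau(s)$. Integrating the second gives $\sum_j\lambda_j=\int(1+k)S+\int\tau w=2\beta$.
\end{proof}

\begin{lem}\label{starlow}
For every walk $W$ on the star with $m=n-1$ leaves, the average of $H(W,v)$ over the leaves is at least $\beta n-O(\log n)$. Hence $h(K_{1,n-1})\geq\beta n-O(\log n)$.
\end{lem}

\begin{proof}
We may assume that every leaf is looked at infinitely often, since otherwise the average is infinite. If $t_j(v)$ is the turn of the $j$th look at $v$, then $H(W,v)=\sum_jw_jt_j(v)$. Let $d=\lceil2\ln m\rceil$.

A \emph{visit} is a maximal run of turns at one leaf $v$. Consider a visit that begins on turn $t$, and let $J$ be the set of $j\leq d$ for which it contains the $j$th look at $v$. If $J$ is nonempty, apply Lemma \ref{price} with $x=(t+|J|)/m$. Since $P$ is decreasing,
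\[
\sum_{j\in J}\lambda_j\leq\sum_{j\in J}w_j\frac{t_j(v)+d}{m}+\sum_{i=0}^{|J|}P\Bigl(\frac{t+i}{m}\Bigr).
\]
Every visit is followed by a turn at the center, so the sets $\{t,\ldots,t+|J|\}$ of different visits are disjoint. Summing over visits gives
\[
m\sum_{j\leq d}\lambda_j\leq\frac1m\sum_vH(W,v)+d+\sum_{t\geq1}P(t/m).
\]
The last sum is at most $\beta m$, and the left side is $2\beta m-O(1)$.
\end{proof}

\section{Random Bit Threshold}\label{thr}

Throughout this section $A\geq3$ is an integer, and the constants in $O(\cdot)$ are absolute. Let $C_A$ and $H_A$ be the sums defining $C$ and $H$, restricted to $t<An$. Both lie in $[0,An]$.

\begin{lem}\label{trunc}
For each walk $W$ there is a walk $W^*$ with the same start such that $C(W^*,p)\leq(1+4/A)C_A(W,p)$ and $H(W^*,v)\leq(1+4/A)H_A(W,v)$ for all $p$ and $v$.
\end{lem}

\begin{proof}
Follow $W$ for $An$ turns, and then repeat a depth first search of a spanning tree. Each later block of $2n$ turns multiplies $g_t$ by at most $q$. So the terms with $t\geq An$ sum to at most $2ng_{An}/(1-q)\leq4ng_{An}$. By monotonicity, $g_{An}\leq C_A(W,p)/(An)$. The same argument applies to $H$.
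\end{proof}

Repeating a depth first search from the beginning shows in the same way that $h(G)$, $c(G)$ and $c_b(G)$ are at most $4n$. The factor $1+4/A$ therefore costs only $O(n/A)$ below. The next lemma lets the cop ignore a small set of hiding places.

\begin{lem}\label{patch}
Let $B$ be a proper subset of $V(G)$. There are a map $\pi:V(G)\to V(G)\setminus B$ and a map $W\mapsto W'$ on walks, preserving the start, such that
\[
H_A(W',v)\leq H_A(W,\pi(v))+2A|B|+n/A\qquad\text{for all $W$ and $v$.}
\]
\end{lem}

\begin{proof}
Since $G$ is connected, it has a spanning forest in which each component contains exactly one vertex outside $B$. Let $\pi(v)$ be that vertex in the component of $v$. Just after the first look of $W$ at each vertex outside $B$, insert $A$ closed depth first searches of its component. The resulting walk $W'$ has at most $D=2A|B|$ inserted turns.

Every look of $W$ is delayed by at most $D$, which proves the claim for $v\notin B$. For $v\in B$, let $t_0\leq\infty$ be the turn of the first look of $W$ at $\pi(v)$. Then $H_A(W,\pi(v))\geq\min\{t_0,An\}$. By turn $t_0+D$, the walk $W'$ has looked at $v$ at least $A$ times. Hence $H_A(W',v)\leq\min\{t_0,An\}+D+Ane^{-A}$, and $Ae^{-A}\leq1/A$.
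\end{proof}

We now show that a gambler can imitate the hider whenever the cop has few walks to choose from.

\begin{lem}\label{few}
Suppose that $n\geq A^8$ and $(A+1)^{A^2K}\leq\sqrt n$. Every strategy supported on at most $K$ walks has $\sup_p\E C(W,p)\geq h(G)-O(n/A)$.
\end{lem}

\begin{proof}
Let $d=\lceil n/A\rceil$, and call $d,2d,\ldots,A^2d$ the checkpoints. The \emph{type} of a vertex $v$ is the list of the numbers $\min\{N_v(t),A\}$, over all checkpoints $t$ and all walks in the support. There are at most $\sqrt n$ types. Let $B$ be the set of vertices whose type is shared by fewer than $A^2$ vertices. Then $|B|\leq A^2\sqrt n\leq n/A^2$.

Fix $v\notin B$, and let $p$ be uniform on the $m\geq A^2$ vertices of the same type as $v$. Consider a walk in the support and a checkpoint $t$. If $N_v(t)=j<A$, then all $m$ vertices have been looked at exactly $j$ times. Since $(1-1/m)^{m-1}\geq q$, we get
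\[
g_t=(1-1/m)^{mj}\geq q^j(1-1/m)^j\geq q^j-A^{-2}.
\]
If $N_v(t)\geq A$, then $q^{N_v(t)}\leq A^{-2}$. In both cases $g_t\geq q^{N_v(t)}-A^{-2}$.

For each $t<An$ there is a checkpoint in $(t,t+d]$, so $g_t\geq q^{N_v(t+d)}-A^{-2}$ by monotonicity. Summing gives $C(W,p)\geq H_A(W,v)-d-n/A$.

Writing $X=\sup_p\E C(W,p)$, we have shown that $\E H_A(W,v)\leq X+O(n/A)$ for all $v\notin B$. Applying Lemmas \ref{patch} and \ref{trunc} to each walk gives $h(G)\leq(1+4/A)(X+O(n/A))$.
\end{proof}

\begin{lem}\label{some}
If $2^b\geq A^6$, then $c_b(G)\leq h(G)+O(n/A)$.
\end{lem}

\begin{proof}
Take a strategy with $\E H(W,v)\leq h(G)+n/A$ for all $v$, and sample $2^b$ independent walks from it. Let $B$ be the set of $v$ for which the sample average of $H_A(W,v)$ exceeds $h(G)+2n/A$. By Chebyshev's inequality, each vertex lies in $B$ with probability at most $A^4/2^b\leq A^{-2}$. Fix a sample with $|B|\leq n/A^2$. Applying Lemmas \ref{patch} and \ref{trunc} gives a list of $2^b$ walks on which the average of $H(W,v)$ is at most $h(G)+O(n/A)$ for every $v$. Lemma \ref{jensen} finishes the proof.
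\end{proof}

To get past the threshold, we reduce the gambler's choices to polynomially many.

\begin{lem}\label{many}
If $2^b\geq A^{10}\ln n$, then $c_b(G)\leq c(G)+O(n/A)$.
\end{lem}

\begin{proof}
Let $\gamma=A^{-2}$ and $m=A^6$. Given $p$, let $\hat p$ be the empirical distribution of $m$ independent samples from $p$. We claim that for every fixed $W$ and $t$,
\begin{equation}\label{emp}
g_t(W,p)\leq\E_{\hat p}\,g_t(W,\hat p)+\gamma.
\end{equation}
The variable $1-(1-\gamma)\hat p_v$ takes values in $[\gamma,1]$ and has variance at most $p_v/m$. Since $m=\gamma^{-3}$, Taylor's theorem gives
\[
\E\ln\bigl(1-(1-\gamma)\hat p_v\bigr)\geq\ln\bigl(1-(1-\gamma)p_v\bigr)-\gamma p_v\geq\ln(1-p_v).
\]
The last step uses $1-(1-\gamma)x\geq(1-x)^{1-\gamma}\geq(1-x)e^{\gamma x}$ for $0\leq x\leq1$. Multiplying by $N_v(t)$, summing over the vertices with $N_v(t)>0$, and applying Jensen's inequality, we get
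\[
g_t(W,p)\leq\E\prod_v\bigl(1-(1-\gamma)\hat p_v\bigr)^{N_v(t)}.
\]
The product is the survival probability of the gambler $\hat p$ when each meeting is independently ignored with probability $\gamma$. It is at most $g_t(W,\hat p)+\gamma$, because a gambler who meets the cop survives only if the first meeting is ignored. This proves \eqref{emp}.

Take a strategy with $\E C(W,p)\leq c(G)+n/A$ for all $p$, and sample $2^b$ independent walks from it. There are at most $n^m$ possible empirical distributions $\hat p$. For each of them, Hoeffding's inequality shows that the sample average of $C_A(W,\hat p)$ exceeds $c(G)+2n/A$ with probability at most $\exp(-2^{b+1}/A^4)\leq n^{-2m}$. Fix a sample for which this never happens. By \eqref{emp}, its average of $C_A(W,p)$ is at most $c(G)+3n/A$ for every $p$. Now apply Lemma \ref{trunc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2} and of the lower bound in Theorem \ref{main1}]
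Fix $A$. If $2^b=o(\ln n)$, then Lemma \ref{few} applies with $K=2^b$ for all large $n$. Since $A$ is arbitrary, $c_b(G)\geq h(G)-o(n)$. Together with Lemma \ref{starlow}, this completes the proof of Theorem \ref{main1}. If also $b\to\infty$, then Lemma \ref{some} gives $c_b(G)\leq h(G)+o(n)$, which proves (a). Part (b) follows in the same way from Lemma \ref{many} and $c_b(G)\geq c(G)$.
\end{proof}

It remains to show that the two levels in Theorem \ref{main2} can differ. For the worst graph we need only some constant below $\beta$, and we do not try to optimize it.

\begin{lem}\label{gap}
We have $h(K_n)=\frac{e+1}{2(e-1)}n+O(1)$ and $c(K_n)=n$. Every connected $n$-vertex graph has $c(G)<1.918n$.
\end{lem}

\begin{proof}
The first two values are standard (compare \cite{L} and \cite{GQST}), and we include the short proofs. If $t=in+j$ with $0\leq j<n$, then $\sum_vq^{N_v(t)}\geq(n-j)q^i+jq^{i+1}$ by convexity. Summing over $t$ gives the lower bound on $h(K_n)$. Circling a Hamiltonian cycle in a random direction, with the first look at the starting vertex, matches it up to $O(1)$. Against the gambler on $K_n$, either player can make the capture probability $1/n$ on each turn by playing uniformly.

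For general $G$, take a spanning tree with $\ell$ leaves, rooted at a non-leaf, and fix $a\in\{\frac12,1\}$. The cop plays independent rounds. In each round she draws independent variables $Z_v\sim\mathrm{Bin}(2,a)$ for the leaves. She then performs a depth first search in a random direction, beginning and ending with a look at the root. She skips the leaves with $Z_v=0$ and spends $Z_v$ turns at each other leaf $v$.

The length $D$ of a round satisfies $\E(D+1)=2(n-\ell)+(4a-a^2)\ell$. Let $Q$ be the probability, given the $Z_v$, that the gambler survives the round. Each non-leaf is looked at at least $2a$ times, and $\E(1-p_v)^{Z_v}=(1-ap_v)^2$ for each leaf. Hence $\E Q\leq e^{-2a}$.

Given the $Z_v$, the probabilities of surviving $t$ turns forward and $D-t$ turns backward have product $Q$, so their sum is at most $1+Q$. The expected number of turns played in a round is therefore at most $\frac12\E[(D+1)(1+Q)]$. As $D$ is increasing and $Q$ is nonincreasing in the independent variables $Z_v$, Harris's inequality \cite{H} bounds this by $\frac12\E(D+1)(1+\E Q)$. The expected number of rounds is $1/(1-\E Q)$, so
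\[
c(G)\leq\tfrac12\bigl(2(n-\ell)+(4a-a^2)\ell\bigr)\coth a.
\]
If $\ell\leq0.92n$, take $a=1$, which is the algorithm of \cite{KW}, to get $1.46n\coth1<1.918n$. Otherwise take $a=\frac12$ to get $0.885n\coth\frac12<1.918n$.
\end{proof}

\section{Comments}

The numbers $s_j$ were found by minimizing the right side of \eqref{quad} over sequences $0=s_1\leq s_2\leq\cdots$. The equations $f_j(s_j)=f_j(s_j+1)$ in Lemma \ref{price} are the first order conditions. The sequence $0,0,1,1,2,2,\ldots$ spends two turns at every leaf and gives the constant $\frac32\coth1\approx1.97$ of \cite{KW}.

Komarov and Winkler suggested that the star is the worst graph for the cop. Theorem \ref{main1} shows that this is asymptotically true when $b\to\infty$ and $b-\log_2\ln n\to-\infty$. The conclusion is unchanged if the cop may keep her starting vertex secret, since Lemmas \ref{starlow} and \ref{few} do not use a common start. Biased coins do not help her either, since Lemma \ref{few} counts only the walks in the support.

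We have not determined the worst-case constant for a deterministic cop, or for any fixed number of bits. It would also be interesting to find how $c_b(G)$ passes from $h(G)$ to $c(G)$ when $2^b$ is a constant multiple of $\ln n$, even for the complete graph.

\end{document}
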